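\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\reg}{\texttt{Regret}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\xt}{\mathbf{x}_t}
\newcommand{\xs}{\mathbf{x}_t^\ast}
\newcommand{\ov}{\overline{v}}
\newcommand{\oR}{\overline{R}}
\newcommand{\Rc}{R_{\mathrm c}}

\begin{document}
\title{Second-order Online Nonconvex Optimization Beyond the Newton Basin}
\author{Claude}
\date{Autonomous unpublished manuscript}
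\maketitle

\begin{abstract}
The online Newton's method has dynamic regret linear in the variation of the optimum, provided that the optimum never leaves a small basin around the decision. We determine what is achievable outside this basin for nonconvex losses that have Lipschitz Hessians and unique minimizers and satisfy the Polyak--{\L}ojasiewicz inequality. With $k$ oracle calls per round, drift $\ov$ per round, and basin radius $\gamma$, the dimension-free minimax tracking error is $\Theta(\Lambda\ov)$, where $\Lambda=1+(\ov/\gamma)^3/k^4$. It is attained by a method that keeps working on an outdated loss. Using outdated losses is unavoidable. In sufficiently high dimension, every randomized method that queries only the last $c\Lambda$ losses incurs linear regret on a sequence with sublinear variation. In particular, methods that query only the current loss tolerate a drift of order $k^{4/3}\gamma$ and no more. For losses with Lipschitz gradients and condition number $\kappa$, the corresponding threshold is $\Theta(\kappa\log\kappa)$ calls per round.
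\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} online optimization method commits to a decision before it sees the loss, and has time for only a few derivative evaluations before the next decision is due. We consider the problems
\[
\min_{\xx\in\RR^n} f_t(\xx),\qquad t=0,1,\ldots,T,
\]
where $f_t$ is smooth and nonconvex, and becomes available after the decision $\xt$ is played. Let $\xs$ be its minimizer. The dynamic regret and the cumulative tracking error are
\[
\reg(T)=\sum_{t=0}^T \left(f_t(\xt)-f_t(\xs)\right),\quad E_T=\sum_{t=0}^T\|\xt-\xs\|.
\]
The variation is $V_T=\sum_{t=1}^T\|\xs-\xx_{t-1}^\ast\|$, and $\ov>0$ is a bound on the drift $\|\xs-\xx_{t-1}^\ast\|$. Nothing else is assumed about how the losses change.

Lesage-Landry, Taylor, and Shames~\cite{lts} showed that one Newton step per round gives $\reg(T)=O(V_T+1)$ without convexity. Their online Newton's method (\texttt{ONM}) needs the initial error and the drift to be a fraction of $\gamma=h/L$. Here $h$ bounds the curvature at the optimum from below and $L$ is the Lipschitz constant of the Hessian. They suggested that a hybrid update might work under weaker requirements.

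Can these restrictions be removed? Some global hypothesis is needed, since otherwise even one loss is intractable. We assume a unique minimizer and the Polyak--{\L}ojasiewicz (P{\L}) inequality. Each loss then has no other stationary point, and standard methods minimize it from anywhere. For smooth, strongly convex losses, one gradient step per round gives $O(V_T+1)$ regret at any drift~\cite{mokhtari}. One might expect the same here from a suitably damped Newton step.

We show that this is false for every update rule that uses only the current loss, and we determine what is true instead. Suppose that a method makes $k$ oracle calls per round, each to one of the last $w$ losses. We call $w$ its \emph{window}. The problem is governed by
\begin{equation}
\Lambda=1+\frac{(\ov/\gamma)^3}{k^4}.\label{eq:Lambda}
\end{equation}
\begin{itemize}
\item The frozen online Newton's method (\texttt{FONM}) has $E_T=O(\Lambda V_T+1)$ and regret $O(V_T+1)$ for every initial point, drift, and dimension, even if $k=1$. After an initial phase, its window is $O(\Lambda)$ (Theorem~\ref{th:upper}).
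\item No randomized method, with any window and derivatives of any order, improves the factor $\Lambda$ by more than a constant (Theorem~\ref{th:lower}).
\item If $w\le c\Lambda$, then every method can be made to lose the optimum forever, although $V_T$ grows as an arbitrarily small power of $T$ (Theorem~\ref{th:window}).
\end{itemize}
The lower bounds hold in sufficiently high fixed dimension, against an oblivious adversary. They imply that methods with $w=1$ achieve $O(V_T+1)$ regret precisely up to a drift of order $k^{4/3}h/L$. For $k=1$, this is the drift condition of~\cite{lts}. Beyond it, a single-step method must spend its steps on old losses. We also prove a version for Lipschitz gradients (Theorem~\ref{th:first}).

The lower bounds are the main contribution. We first construct P{\L} functions with a long valley that loops back to a prescribed nearby minimizer. The first turns of the valley are independent of that minimizer. Redrawing them in every round prevents work from accumulating. A method could still learn the direction of travel from an early loss, when the minimizer has barely moved. We prevent this by assembling the displacement from many independent pieces along a tree.

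\emph{Related work.} Regret linear in $V_T$ is known for smooth convex losses~\cite{mokhtari,yang}, and~\cite{zhang} studies several steps per round. Global nonconvex results assume that the negative gradient points toward the minimizer~\cite{gao,pun}, restrict the change in the loss function itself~\cite{kim,mulvaney}, or measure only stationarity~\cite{hazan,hallak}. The closest tracking result is~\cite{madden}, which treats first-order methods for strongly convex losses. It introduced the idea of freezing a loss, which there improves the error factor from $\kappa$ to the optimal $\sqrt\kappa$. Our upper bound combines this idea with the cubic regularization of Nesterov and Polyak~\cite{np} and the summation argument of~\cite{mokhtari}.

Our valleys build on the randomly rotated chain functions of~\cite{woodworth,carmon}. Chains with the P{\L} property and geometrically decreasing weights appear in~\cite{yue}; see also~\cite{masiha}. These are offline bounds, and the last two are first-order. Reference~\cite{carmon} also hides a minimizer near the initial point, but does not remove the other stationary points. We know of no earlier second-order lower bound under the P{\L} inequality, and of no earlier proof that querying outdated losses is necessary for sublinear regret.

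\section{Preliminaries}
We introduce the model, the update used by our method, and the losses used in the lower bounds.

\subsection{Background}
The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed, and $a\asymp b$ means $cb\le a\le Cb$. Vectors carry the Euclidean norm and derivatives the operator norm.

\begin{definition}[Losses]\label{def:class}
Let $0<h\le M$, $L>0$, and $\gamma=h/L$. The class $\FF$ consists of the twice differentiable functions $f$ with a unique minimizer $\xx^\ast$ such that
\begin{enumerate}
\item $\|\nabla f(\xx)\|^2\ge 2h\,(f(\xx)-f(\xx^\ast))$ for all $\xx$;
\item $\nabla^2f$ is $L$-Lipschitz;
\item $\nabla^2f(\xx^\ast)\preceq M\mathbf I$.
\end{enumerate}
\end{definition}

A function satisfying 1) is called $h$-P{\L}. It obeys~\cite[Thm.~2]{karimi}
\begin{equation}
f(\xx)-f(\xx^\ast)\ge\tfrac h2\|\xx-\xx^\ast\|^2.\label{eq:qg}
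\end{equation}
Thus $\nabla^2f(\xx^\ast)\succeq h\mathbf I$, and losses in $\FF$ meet the regularity assumptions of~\cite{lts}. Our lower bounds for $\FF$ hold even if $M=h$. A sum of members of $\FF$ that act on disjoint groups of variables is again in $\FF$.

In round $t$, a method plays $\xt$ and then makes at most $k$ adaptive calls. A call consists of a point $\xx$ and an index $t'$ with $t-w<t'\le t$, where $w=\infty$ is allowed. The oracle returns the value and all existing derivatives of $f_{t'}$ at $\xx$. The method may randomize, remember all answers, and compute without limit. We write $e_0=\|\xx_0-\xx_0^\ast\|$.

If $\uu$ is a uniformly random unit vector in $\RR^d$, its distance $s$ to a fixed line $\mathcal L$ through the origin has density proportional to $s^{d-2}(1-s^2)^{-1/2}$. Hence
\begin{equation}
\Pr\left(\dist(\uu,\mathcal L)\le\delta\right)\le\delta^{d-1}.\label{eq:cap}
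\end{equation}

\subsection{Regularized Newton update}
\begin{definition}[Regularized Newton update]\label{def:update}
The update for $f$ at $\yy$ is $\yy^+=\yy+\mathbf p$, where $\mathbf p$ minimizes
\[
\langle\nabla f(\yy),\mathbf p\rangle+\tfrac12\langle\nabla^2f(\yy)\mathbf p,\mathbf p\rangle+\tfrac L6\|\mathbf p\|^3.
\]
\end{definition}
The update uses one call. By~\cite[Lemmas 3 and 4]{np},
\begin{gather}
\|\nabla f(\yy^+)\|\le L\|\mathbf p\|^2,\quad f(\yy)-f(\yy^+)\ge\tfrac L{12}\|\mathbf p\|^3,\label{eq:np1}\\
f(\yy^+)-f(\xx^\ast)\le\tfrac L3\|\yy-\xx^\ast\|^3.\label{eq:np2}
\end{gather}
The next lemma is a variant of the analysis of gradient-dominated functions in~\cite{np}.

\begin{lemma}\label{lem:cubic}
Let $f\in\FF$ and $e=\|\yy_0-\xx^\ast\|$. Repeat the update from $\yy_0$, and stop after the first step with $\|\mathbf p\|\le\gamma/4$. This takes at most $\max\{1,C_1(e/\gamma)^{3/4}\}$ steps, and the last point is within $e/2$ of $\xx^\ast$.
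\end{lemma}

\begin{proof}
Rescale so that $h=L=1$, and let $\Delta_j=f(\yy_j)-f(\xx^\ast)$. By~\eqref{eq:np2}, $\Delta_1\le e^3/3$. If $e\le1/8$, then~\eqref{eq:qg} gives $\|\yy_1-\xx^\ast\|\le e/2$. The first step then has length at most $3/16$, and it is the last.

Let $e>1/8$. By~\eqref{eq:qg}, the P{\L} inequality, and~\eqref{eq:np1}, the last point $\yy$ satisfies $\|\yy-\xx^\ast\|\le\|\nabla f(\yy)\|\le1/16<e/2$. Every earlier step satisfies
\[
\Delta_j-\Delta_{j+1}\ge\tfrac1{12}\max\left\{4^{-3},\Delta_{j+1}^{3/4}\right\}\ge c\,(1+\Delta_{j+1})^{3/4}.
\]
It therefore decreases $(1+\Delta_j)^{1/4}$ by at least an absolute constant. The number of steps is at most $2+C(1+e^3)^{1/4}\le C_1e^{3/4}$.
\end{proof}

\subsection{Twists and locks}
Fix a smooth nonincreasing function $\varphi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The following map moves a minimizer while altering the loss only in a thin tube.

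\begin{lemma}[Twist]\label{lem:twist}
Let $\uu,\sv$ be orthonormal, let $\Gamma$ be the unit circle in their plane, and let $0<\omega\le1/10$. There is a norm-preserving diffeomorphism $\Phi$ with $\Phi(\uu)=\sv$ that is the identity where $\dist(\xx,\Gamma)\ge\omega$ and a fixed rotation where $\dist(\xx,\Gamma)\le\omega/2$. For $j=1,2,3$, the $j$th derivatives of $\Phi$ and $\Phi^{-1}$ are bounded by $C\omega^{-j}$.
\end{lemma}

\begin{proof}
Let $Q_\vartheta$ rotate the plane by the angle $\vartheta$, with $Q_{\pi/2}\uu=\sv$, and fix its orthogonal complement. Set
\[
\Phi(\xx)=Q_{\vartheta(\xx)}\xx,\qquad \vartheta(\xx)=\tfrac\pi2\varphi\left(2\dist(\xx,\Gamma)^2/\omega^2\right).
\]
These rotations preserve the distance to $\Gamma$, so $\Phi^{-1}(\xx)=Q_{-\vartheta(\xx)}\xx$. We have $\dist(\xx,\Gamma)^2=\|\xx\|^2-2\|\Pi\xx\|+1$, where $\Pi$ projects onto the plane. In the tube, this function has gradient at most $2\omega$ and bounded second and third derivatives. The chain rule gives the bounds.
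\end{proof}

We call $\Phi$ the twist of width $\omega$ from $\uu$ to $\sv$. If $F$ is $\mu$-P{\L}, then $F\circ\Phi$ is $c\omega^2\mu$-P{\L}.

Now write $\RR^{2d}=Y\oplus Z$, with orthogonal summands of dimension $d\ge2m$. A \emph{seed} is a uniformly random orthonormal list $\sv_1,\ldots,\sv_m$ in $Y$.

\begin{definition}[Lock]\label{def:lock}
A lock of length $m$, radius $R$, tolerance $\delta$, and failure probability $\varepsilon$ assigns to each seed and each unit vector $\uu\in Z$ a loss $f\in\FF$ with minimizer $R\uu$. For every $j\le m$, it has a \emph{decoy} function $g_j$ determined by $\sv_1,\ldots,\sv_j$. For every $j\le m$ and every $\xx$, it has a set of seeds $A_j(\xx)$. These satisfy:
\begin{enumerate}
\item $\Pr\left(A_j(\xx)\mid\sv_1,\ldots,\sv_{j-1}\right)\ge1-\varepsilon$;
\item if the seed is in $A_j(\xx)$ and $\|\xx\pm R\uu\|>\delta R$ for both signs, then $f=g_j$ in a neighborhood of $\xx$.
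\end{enumerate}
When the hypothesis of 2) holds, we say that $\xx$ \emph{misses} the lock at step $j$.
\end{definition}

Thus $m$ calls are unlikely to reveal anything about $\uu$, unless the method already knows $\uu$ approximately.

\begin{lemma}[Existence of locks]\label{lem:locks}
There is an absolute constant $C_2\ge1$ such that the following hold.
\begin{enumerate}
\item[(i)] If $m\ge8$ and $R\ge C_2m^{4/3}\gamma$, there is a lock with $\delta=1/2$ and $\varepsilon=me^{-cd/m}$. If $\xx$ misses it at step $1$, then $f(\xx)-f(R\uu)\ge c\,hm^{4/3}R^2$.
\item[(ii)] If $\delta\le1/5$ and $R\ge\delta^{-C_2m}\gamma$, there is a lock with $\varepsilon=Cm\delta^{d-m-1}$.
\item[(iii)] Replace $\FF$ by the class $\FF_1$ of $h$-P{\L} functions with a unique minimizer and an $M$-Lipschitz gradient. If $\kappa=M/h\ge C$, then for some $m\in[c\kappa\ln\kappa,\kappa\ln\kappa]$ and every $R>0$, there is a lock with $\delta=1/2$ and $\varepsilon=me^{-cd/\kappa^2}$.
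\end{enumerate}
\end{lemma}
We prove this lemma in the Appendix.

\section{Frozen Online Newton's Method}
\texttt{FONM}, given in Algorithm~\ref{alg:fonm}, works on one loss until its step is short. It then changes its decision and skips to the newest loss. It does not need to know $\ov$, $e_0$, $M$, or $T$.

\begin{algorithm}[h]
\caption{Frozen Online Newton's Method (\texttt{FONM})}
\label{alg:fonm}
\textbf{Parameters:} $h$, $L$, and $k$.\\
\textbf{Initialization:} Any $\xx_0\in\RR^n$. Set $\yy=\xx_0$ and $t'=0$.
\begin{algorithmic}[1]
\FOR{$t=0,1,\ldots,T$}
\STATE Play $\xt$.
\STATE Apply the update of Definition~\ref{def:update} for $f_{t'}$ to $\yy$ at most $k$ times, stopping after a step with $\|\mathbf p\|\le\gamma/4$.
\STATE If such a step occurred, set $\xx_{t+1}=\yy$ and $t'=t+1$. Otherwise, set $\xx_{t+1}=\xt$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret bound for \texttt{FONM}]\label{th:upper}
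Suppose that $f_t\in\FF$ for all $t$ and that the drift is at most $\ov$. Let $\oR=C_3\Lambda\ov$ with $C_3=\max\{4,(8C_1)^4\}$, and let $D=\max\{e_0,\oR\}$. Then
\begin{align*}
E_T&\le C\Lambda\,(V_T+e_0)+\frac Ck\left(\frac{e_0}\gamma\right)^{3/4}e_0,\\
\reg(T)&\le(M+LD)\,D\,E_T.
\end{align*}
After an initial phase, which is empty if $e_0\le\oR$, the error is at most $2\oR$ and the window is at most $C\Lambda$. If $\max\{e_0,\ov\}\le ck^{4/3}\gamma$, the window is one.
\end{theorem}

\begin{proof}
Call the rounds spent on one loss an epoch. Let $e_i$ be the error in the first round of epoch $i$. Let $P_i$ be the variation from that round to the first round of the next epoch, or to round $T$ for the last epoch. By Lemma~\ref{lem:cubic}, the epoch lasts at most $\tau(e_i)$ rounds, where
\[
\tau(e)=\max\left\{1,2C_1(e/\gamma)^{3/4}/k\right\},
\]
and $e_{i+1}\le e_i/2+P_i$. Every error in the epoch is at most $e_i+P_i$. Summing the recursion gives
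\begin{equation}
\sum_i(e_i+P_i)\le2e_0+3V_T.\label{eq:sum}
\end{equation}

By the choice of $C_3$, we have $\tau(e)\ov\le e/4$ for $e\ge\oR$. Hence
\[
P_i\le\tfrac14\max\{e_i,\oR\},\qquad e_{i+1}\le\tfrac34\max\{e_i,\oR\}.
\]
The epochs with $e_i>\oR$ therefore come first and satisfy $e_i\le(3/4)^ie_0$. They contribute at most $5\tau(e_0)e_0$ to $E_T$. Each remaining epoch has errors at most $2\oR$ and lasts at most $\tau(\oR)\le C_3\Lambda/4$ rounds. With~\eqref{eq:sum}, this proves the bound on $E_T$.

All errors are at most $2D$. By Taylor's theorem, an error $e\le2D$ causes regret at most $Me^2/2+Le^3/6\le(M+LD)De$.

Finally, let $e^\circ=(k/(2C_1))^{4/3}\gamma$, so that $\tau(e^\circ)=1$. If $e_0$ and $\ov$ are at most $e^\circ/2$, then by induction $e_i\le e^\circ$ and every epoch lasts one round.
\end{proof}

\section{Lower Bounds}
We now show that neither the factor $\Lambda$ nor the window in Theorem~\ref{th:upper} can be reduced by more than a constant. A \emph{hard sequence} is a random sequence of losses in $\FF$, drawn independently of the method, with drift at most $\ov$ and with $\xx_0=\xx_0^\ast=\mathbf 0$.

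\begin{theorem}[Optimality of \texttt{FONM}]\label{th:lower}
Let $\Lambda\ge C$ and $n\ge Ck\Lambda^2\ln(k\Lambda)$. There is a hard sequence on which every method with $k$ calls per round, and any window, satisfies for all $T\ge\Lambda$
\begin{gather*}
\EE[E_T]\ge c\Lambda\ov T\ge c\Lambda V_T,\\
\EE[\reg(T)]\ge cL(\Lambda\ov)^3\,T.
\end{gather*}
\end{theorem}

For $\Lambda<C$, quadratic losses centered on a symmetric random walk give $\EE[E_T]\ge\ov T$. The dimension-free minimax average error is therefore
\[
\Theta\left(\ov+\frac{L^3\ov^4}{h^3k^4}\right)
\]
for all values of the parameters. The regret bounds of Theorems~\ref{th:upper} and~\ref{th:lower} also match whenever $\Lambda\ge C$ and $M\le L\Lambda\ov$.

\begin{theorem}[Outdated losses are necessary]\label{th:window}
Let $\Lambda\ge C$. Consider methods with $k$ calls per round and window $w\le c\Lambda$.
\begin{enumerate}
\item[(a)] If $n\ge Ck\Lambda^2\ln(k\Lambda T)$, there is a hard sequence with $V_T\le C\Lambda\ov$ on which every such method, with probability at least $1/2$, has $\|\xt-\xs\|\ge c\Lambda\ov$ for all $t\in[\Lambda,T]$.
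\item[(b)] If $\alpha\in(0,1)$ and $n\ge n_0(k,\Lambda,\alpha)$, there is an infinite hard sequence with $V_T=O(T^\alpha)$ on which every such method, with probability at least $1/2$, has $\|\xt-\xs\|>\gamma$ for all $t\ge\Lambda$.
\end{enumerate}
\end{theorem}

By~\eqref{eq:qg}, the regret grows at least linearly in both cases. In (a), the optimum stops moving, and the method fails to find it for a time exponential in $n$. In (b), the decision never returns to the basin.

\subsection{The hard sequence}
Let $J\ge0$ be an integer, to be chosen below. For $0\le l\le J$, set
\begin{gather*}
T_\circ=55^J,\quad N=54^J,\quad m_0=\left\lceil229k\,(55/27)^J\right\rceil,\\
m_l=27^lm_0,\qquad R_l=12C_2m_l^{4/3}\gamma=81^lR_0.
\end{gather*}
Then $229kT_\circ\le m_J\le230kT_\circ$.

Take a complete tree of depth $J$ in which each internal node has $54$ children. We identify a node with its set of leaves, so that a node of level $l$ has $54^l$ elements. Each leaf $b$ has its own coordinate spaces $Y_b$ and $Z_b$ of dimension $d=\lfloor n/(2N)\rfloor$, and an independent uniformly random unit vector $\uu_b\in Z_b$. For a node $B$, define
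\[
Y_B=\bigoplus_{b\in B}Y_b,\quad Z_B=\bigoplus_{b\in B}Z_b,\quad \uu_B=|B|^{-1/2}\sum_{b\in B}\uu_b.
\]

The minimizer starts at the origin and moves by \emph{building} the root, as follows. To build a leaf $b$, its component jumps from $\mathbf 0$ to $R_0\uu_b$ in one round. To build a node $B$ of level $l\ge1$, first build its children one after another. Its component is now $\sqrt{54}R_{l-1}\uu_B$, whose norm lies between $R_l/12$ and $R_l$. Then stretch this component to $R_l\uu_B$, at constant speed, over $55^{l-1}$ rounds.

Building a node of level $l$ takes $55^l$ rounds, so the root is complete in round $T_\circ$. The total variation is at most
\begin{equation}
\sum_{l=0}^J54^{J-l}R_l\le3R_J.\label{eq:var}
\end{equation}
The drift is at most $\max_l55R_l/55^l=55R_J/T_\circ\le C_4k^{4/3}T_\circ^{1/3}\gamma$, where we take $C_4\ge2$. Choose the largest $J$ with $T_\circ\le(\Lambda-1)/C_4^3$, which exists when $\Lambda\ge C$. By~\eqref{eq:Lambda}, the drift is then at most $\ov$, and
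\begin{equation}
c\Lambda\le T_\circ\le\Lambda/2,\qquad R_J\asymp(k\Lambda)^{4/3}\gamma\asymp\Lambda\ov.\label{eq:scales}
\end{equation}

A node becomes \emph{active} in the first round of its own jump or stretch. It ceases to be active when its parent becomes active. In any round, the active nodes are disjoint, and there are at most $54$ on each level.

The loss $f_t$ is a sum of one term for each active node and of $\frac h2\|\cdot\|^2$ on the remaining coordinates. For an active node $B$ of level $l$, the term is a lock from Lemma~\ref{lem:locks}(i) on $Y_B\oplus Z_B$. It has length $m_l$, and its minimizer is the current component of $B$. It exists because this component has norm at least $R_l/12$. Every lock in every round has a new independent seed.

After round $T_\circ$, only the root is active. We allow its component to grow further in the same direction. Its term may then be a lock of length $m_J$ from either (i) or (ii) of Lemma~\ref{lem:locks}.

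\begin{lemma}[The root stays hidden]\label{lem:hidden}
Suppose that the run ends with round $2T_\circ$, or that $w\le T_\circ$. Then every decision $\xt$ with $t\ge T_\circ$ misses the root lock of $f_t$ at step $1$, except with probability at most
\begin{equation}
4kT_\circ\sum\left(\varepsilon+N(\sqrt2\,\delta)^{d-1}\right),\label{eq:fail}
\end{equation}
where the sum is over all locks in all rounds of the run.
\end{lemma}

\begin{proof}
We count the decision $\xt$ as an additional first call to $f_t$. Rounds $1,\ldots,2T_\circ$ then contain at most $4kT_\circ$ calls. If $w\le T_\circ$, these include all calls to $f_1,\ldots,f_{T_\circ}$, and each later loss receives at most $2kT_\circ<m_J$ calls.

We compare the real run with a simulated run that uses the same random variables. In the simulation, a node of level $l$ is \emph{cracked} once some loss in which it is active has received more than $m_l$ calls. A node is \emph{exposed} if it is cracked, or if at least half of its leaves lie in exposed nodes strictly below it. A leaf is \emph{known} if it lies in an exposed node.

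At the $j$th call to $f_t$, the simulator first updates these labels and inspects the vectors $\uu_b$ of the known leaves. For each node $B$ active in round $t$, it answers with the true lock if all leaves of $B$ are known, and with the decoy $g_j$ otherwise. In the second case, neither $B$ nor any node above it is exposed. Thus $j$ is at most the length of the lock, and more than half of the leaves of $B$ are unknown.

We first show that the root is never exposed. For a node $B$ of level $l$, let $\nu(B)$ count the leaves that lie in exposed nodes at or below $B$. Let $S(B)$ be the sum of $27^{l'}$ over the cracked nodes at or below $B$, where $l'$ denotes their level. Then
\[
\nu(B)\le2^lS(B).
\]
Indeed, if $B$ is cracked, then $\nu(B)=54^l\le2^lS(B)$. Otherwise, $\nu(B)$ is at most twice the sum of $\nu$ over the children of $B$, and induction applies. An exposed root would therefore have $S\ge27^J$. Equivalently, the lengths of the cracked nodes would add up to at least $m_J$.

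A loss that receives $q$ calls cracks at most $54$ nodes on each level with $m_l<q$. Their lengths add up to at most $54\cdot\frac{27}{26}q\le57q$. Losses after round $T_\circ$ crack nothing. The total length of the cracked nodes is thus at most $57\cdot4kT_\circ<m_J$. Hence the root is never exposed, and its lock is always replaced by a decoy.

Next, consider the $j$th call to some loss, at a point $\xx$, and a node $B$ whose lock is replaced by a decoy. Let $\xx_B$ be the component of $\xx$ in $Y_B\oplus Z_B$. The simulator chooses what to inspect using only the method's randomness and what it has already inspected. Given this information, the unknown $\uu_b$ are still independent and uniform. The seed has its conditional law given $\sv_1,\ldots,\sv_{j-1}$, so $A_j(\xx_B)$ fails with probability at most $\varepsilon$.

Suppose that $\|\xx_B\pm R\uu_B\|\le\delta R$ for one of the signs. Then some unknown leaf $b$ contributes at most $2\delta^2R^2/|B|$ to the squared norm. For this leaf, $\uu_b$ is within $\sqrt2\delta$ of the line through the $Z_b$-component of $\xx$. By~\eqref{eq:cap}, this has probability at most $N(\sqrt2\delta)^{d-1}$.

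Each loss receives at most $4kT_\circ$ calls. Hence, except with probability~\eqref{eq:fail}, every simulated call misses every lock that is replaced by a decoy. In that case all simulated answers are correct, and the two runs coincide.
\end{proof}

\subsection{Proofs of the lower bounds}
Suppose that the run has $T$ rounds and that all locks are of type (i). Then~\eqref{eq:fail} is at most
\begin{equation}
4kT_\circ TN\left(m_Je^{-cd/m_J}+N2^{-(d-1)/2}\right).\label{eq:fail2}
\end{equation}
We have $N\le T_\circ\le\Lambda$ and $m_J\le230k\Lambda$. Thus $n\ge Ck\Lambda^2\ln(k\Lambda T)$ ensures that $d\ge2m_J$ and that~\eqref{eq:fail2} is at most $1/2$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Build the root, and keep the minimizer fixed until round $2T_\circ$. With probability at least $1/2$, Lemmas~\ref{lem:hidden} and~\ref{lem:locks}(i) give
\[
\|\xt-\xs\|>R_J/2,\qquad f_t(\xt)-f_t(\xs)\ge c\,hm_J^{4/3}R_J^2\asymp LR_J^3
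\]
for all $t\in[T_\circ,2T_\circ]$. Now move the origin to the current minimizer and repeat with new independent variables. The same bounds hold in every cycle, even if the method is given all losses of the earlier cycles. There are at least $T/(4T_\circ)$ complete cycles, and~\eqref{eq:scales} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:window}]
By~\eqref{eq:scales}, we may assume that $w\le T_\circ$. For (a), build the root and then keep the minimizer fixed. The claim follows from Lemma~\ref{lem:hidden},~\eqref{eq:var},~\eqref{eq:scales}, and~\eqref{eq:fail2}.

For (b), let the minimizer have norm
\[
R(t)=R_J+\ov\,(t^\alpha-T_\circ^\alpha)
\]
for $t\ge T_\circ$. The drift is at most $\ov$, and $V_T=O(T^\alpha)$. Let $\delta_t=(\gamma/R(t))^{1/(C_2m_J)}$. Use locks of type (i) while $\delta_t>1/5$, and locks of type (ii) with tolerance $\delta_t$ afterwards.

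The number of locks of type (i) is finite and independent of $d$, so their contribution to~\eqref{eq:fail} tends to zero as $d\to\infty$. For the others, $\delta_t\le1/5$ and $\delta_t$ decays as a fixed power of $t$. Their contribution is therefore finite for large $d$, and it also tends to zero. Hence~\eqref{eq:fail} is at most $1/2$ for all sufficiently large $n$. A decision that misses the root lock has error greater than $R(t)/2$ or $\delta_tR(t)$, according to the type. Both are at least $\gamma$.
\end{proof}

\begin{corollary}[Drift limit for the current loss]\label{cor:limit}
Consider methods that make $k$ calls per round, all to the current loss. If $\max\{e_0,\ov\}\le ck^{4/3}h/L$, then one of them has regret $O(V_T+1)$ on $\FF$ in every dimension. If $\ov\ge Ck^{4/3}h/L$ and $n\ge n_0(k)$, then none has expected regret $O(V_T+1)$. This holds even if $e_0=0$ and the implied constant may depend on $n$.
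\end{corollary}

\begin{proof}
The first claim is part of Theorem~\ref{th:upper}. For the second, apply Theorem~\ref{th:window}(b) with $\alpha=1/2$ and drift bound $Ck^{4/3}\gamma$, where $C$ is large enough that $w=1$ is covered.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:hidden}, applied to one leaf and one lock, gives an offline bound. If the minimizer is at distance $R\ge C\gamma$, then in high dimension every randomized method needs $\Omega((R/\gamma)^{3/4})$ calls to halve this distance with constant probability. By Lemma~\ref{lem:cubic}, cubic regularization is optimal for this task.
\end{remark}

\subsection{Lipschitz gradients}
The class $\FF_1$ of Lemma~\ref{lem:locks}(iii) has no natural length scale, so its threshold does not involve the drift.

\begin{theorem}\label{th:first}
Let the losses be in $\FF_1$, with $\kappa=M/h\ge2$, and let $\Lambda_1=1+\kappa\ln(\kappa)/k$.
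\begin{enumerate}
\item[(a)] Gradient descent with step size $1/M$, applied to a loss that is frozen for $\tau=\lceil\kappa\ln(4\kappa)/k\rceil$ rounds at a time, has window $\tau$ and $E_T\le\tau(2e_0+3V_T)$.
\item[(b)] Let $\Lambda_1\ge C$ and $n\ge C\kappa^2\ln(\kappa T)$. For every $\ov>0$, the bound on $\EE[E_T]$ in Theorem~\ref{th:lower} and the statement of Theorem~\ref{th:window}(a) hold with $\Lambda_1$ in place of $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each gradient step multiplies the optimality gap by at most $1-1/\kappa$~\cite[Thm.~1]{karimi}. By~\eqref{eq:qg}, $j$ steps multiply the squared error by at most $\kappa e^{-j/\kappa}$. Each epoch therefore halves the distance to the frozen minimizer, and~\eqref{eq:sum} gives (a).

For (b), use a single leaf and the locks of Lemma~\ref{lem:locks}(iii), which exist for every radius. Set $T_\circ=\lfloor m/(4k)\rfloor\in[c\Lambda_1,\Lambda_1/2]$ and $\xs=\min\{t,T_\circ\}\ov\,\uu$. Under the hypothesis of Lemma~\ref{lem:hidden}, no loss receives more than $4kT_\circ\le m$ calls. The leaf is thus never cracked, and the rest of that proof applies. The assumed dimension makes~\eqref{eq:fail} at most $1/2$. We conclude as in Theorems~\ref{th:lower} and~\ref{th:window}(a), with $T_\circ\ov$ in place of $R_J$.
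\end{proof}

For large $\kappa$, a dimension-free bound linear in $V_T$ from the current loss alone thus requires $\Theta(\kappa\log\kappa)$ calls per round. Under strong convexity, one call suffices~\cite{mokhtari}.

\section{Example}
The obstruction is already visible in a localization problem in $\RR^3$. A motionless target is at the coordinate vector $\ee_3$. Let $\sv_t=\ee_1$ for even $t$ and $\sv_t=\ee_2$ for odd $t$. In round $t$, a noiseless sensor reports $\Phi_t(\ee_3)=\sv_t$, where $\Phi_t$ is the twist of width $1/10$ from $\ee_3$ to $\sv_t$. The least-squares loss is
\[
f_t(\xx)=\tfrac12\left\|\Phi_t(\xx)-\sv_t\right\|^2.
\]
Each sensor map is invertible, so one measurement determines the target. By Lemma~\ref{lem:twist}, both losses are in $\FF$ for $M=1$ and some absolute constants $h$ and $L$. Moreover, $V_T=0$.

Start \texttt{ONM} at $\xx_0=\ee_2$. This point lies outside the tube of $\Phi_0$, so the loss near it is $\frac12\|\xx-\ee_1\|^2$. The Newton step leads to $\ee_1$. This point lies outside the tube of $\Phi_1$, and the next step leads back to $\ee_2$. Every Hessian that the method sees is the identity, and yet $\reg(T)=T+1$. \texttt{FONM} stays with $f_0$ until it reaches the basin, and its regret is bounded by Theorem~\ref{th:upper}.

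\section{Conclusion}
We determined, up to absolute constants, the dimension-free minimax tracking error for P{\L} losses with Lipschitz Hessians and unique minimizers, for every drift and every number of calls per round. The same quantity $\Lambda$ gives the optimal factor in front of $V_T$ and the age of the losses that a method must be able to query. As a consequence, the drift restriction of \texttt{ONM} is shared, up to a constant, by all single-step methods that use only the current loss. Our lower bounds need high dimension, and they use losses that change substantially away from the minimizer. The thresholds in dimensions two and three, and under an additional bound on the change of the loss, remain open.

\appendix[Proof of Lemma~\ref{lem:locks}]
We treat (i) and (iii) together, with $p=2$ for (i) and $p=1$ for (iii). Let $K\ge8$ be an integer. Set $m=K$ if $p=2$, and $m=\lfloor\frac12K\ln K\rfloor$ if $p=1$. Let
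\[
r=K^{1/(p+1)},\qquad\rho_i=e^{-i/K},\qquad\rho=\rho_m.
\]
Then $2\le r\le\sqrt K$, $K^{-1/2}\le\rho\le1/e$, and
\begin{equation}
\textstyle\sum_{l\ge i}\rho_l^2\le K\rho_i^2.\label{eq:tail}
\end{equation}

\emph{Step 1: a valley that returns.} Write $\xi\in\RR^m$ as $(\yy,z)$ with $z=\xi_m$. Define
\begin{gather*}
\av=3(\rho_1,\ldots,\rho_{m-1}),\qquad\psi(s)=(3s+6)\varphi(|s|)\ge0,\\
P(\xi)=\sum_{i=2}^m\rho_i^2\,\varphi(\xi_{i-1}/\rho_{i-1})\,\psi(\xi_i/\rho_i),\\
\chi(z)=\varphi(z/r),\qquad\theta(z)=\varphi(z/(2r)).
\end{gather*}
Choose a smooth $q$ with $q(5r)=0$, $|q''|\le C$, $|q'''|\le C/\rho$, and
\[
\begin{cases}
q'(z)=z-3\rho,&z\le\rho,\\
-2\rho\le q'(z)\le-\rho,&\rho\le z\le5r-\rho,\\
q'(z)=z-5r,&z\ge5r-\rho.
\end{cases}
\]
Set
\[
G(\xi)=\tfrac12\|\yy-\theta(z)\av\|^2+\rho\|\av\|\theta(z)+\chi(z)P(\xi)+q(z).
\]
Along the valley, the coordinates of $\yy$ move to $\av$ one at a time. Then $z$ increases, switches off $P$, and brings $\yy$ back to zero. All four terms are nonnegative, and $G$ vanishes only at $(\mathbf 0,5r)$.

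We claim that $G\le CK\|\nabla G\|^2$. For $z\ge5r-\rho$ this is clear, because $G=\frac12\|\yy\|^2+\frac12(z-5r)^2$. For $z<5r-\rho$, we find an index $i$ with
\begin{equation}
\|\nabla G\|\ge\rho_i,\qquad\chi P+\|\chi\nabla P\|^2\le CK\rho_i^2.\label{eq:index}
\end{equation}
There are three cases.
\begin{itemize}
\item Suppose that $z\le2r$ and $\xi_i<2\rho_i$ for some $i<m$. Take the first such $i$. The terms of $P$ with index at most $i$ vanish together with their gradients. Thus $\partial_iP\le0$ and $\partial_iG\le\xi_i-3\rho_i<-\rho_i$. The second bound follows from $|\partial_lP|\le C\rho_l$ and~\eqref{eq:tail}.
\item Suppose that $z\le2r$ and there is no such index. Then $P=0$, $\nabla P=\mathbf 0$, and $\partial_zG=q'\le-\rho$. Take $i=m$.
\item Suppose that $z>2r$. Then $\chi=0$ and $\nabla_\yy G=\yy-\theta\av$. Either this vector has norm at least $\rho$, or
\[
\partial_zG=\theta'\cdot\left(\rho\|\av\|-\langle\av,\yy-\theta\av\rangle\right)+q'\le-\rho.
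\]
Take $i=m$.
\end{itemize}
By~\eqref{eq:index}, $\|\yy-\theta\av\|^2\le2\|\nabla G\|^2+CK\rho_i^2$. Next, $\rho\|\av\|$ and $q(0)$ are at most $C\sqrt K\rho\le CK\rho^2$, and $q\le q(0)$ on $[0,5r]$. For $z<0$, we have $q(z)\le q(0)+\frac12(z-3\rho)^2$ and $|z-3\rho|\le|\partial_zG|+C\rho$. Every term of $G$ is therefore at most $CK\|\nabla G\|^2$, as claimed.

\emph{Step 2: embedding.} Let $W(\xi)=\frac12\|\xi\|^2-G(\xi)$, that is,
\[
W=\theta\langle\av,\yy\rangle-\tfrac12\theta^2\|\av\|^2-\rho\|\av\|\theta-\chi P+\left(\tfrac12z^2-q\right).
\]
The quantities $\|\av\|$, $\|\nabla P\|$, and $|z-q'|$ are at most $C\sqrt K$. Also $P\le CK$, and $z\theta'$ and $z\chi'$ are bounded. Hence
\begin{equation}
|W|+|\langle\xi,\nabla W\rangle|\le C\left(K+\sqrt K\|\xi\|\right).\label{eq:W}
\end{equation}
For $\xx\in\RR^{2d}$, let $\xi_i=\langle\sv_i,\xx\rangle$ and
\begin{equation}
F(\xx)=\tfrac12\|\xx\|^2-\varphi\left(\|\xx\|/\Rc\right)W(\xi),\label{eq:F}
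\end{equation}
where $\Rc=C_5\sqrt K$ and $C_5\ge10$ is a large constant. For $\|\xx\|\le\Rc$, the function $F$ is the sum of $G(\xi)$ and half the squared norm of the component of $\xx$ orthogonal to the seed. For $\|\xx\|\ge\Rc$, inequality~\eqref{eq:W} gives
\[
\tfrac14\|\xx\|^2\le F\le\tfrac34\|\xx\|^2,\qquad\langle\xx,\nabla F\rangle\ge\tfrac12\|\xx\|^2.
\]
Thus $F$ is $(c/K)$-P{\L}, with minimum $0$ attained only at $5r\sv_m$.

On $\|\xx\|\le2\Rc$, the functions $\langle\av,\yy\rangle$, $P$, and $\frac12z^2-q$ are $O(K)$, and their gradients are $O(\sqrt K)$. Their derivatives of orders $2,\ldots,p+1$ are $O(1)$. For $P$, this holds because each coordinate occurs in at most two terms, and $\rho=1/e$ when $p=2$. Since $K=r^{p+1}$, the $j$th derivatives of all three functions are $O(K/r^j)$ for $0\le j\le p+1$. The $j$th derivatives of $\theta$, $\chi$, and the cutoff in~\eqref{eq:F} are $O(r^{-j})$. The product rule gives $\|\nabla^{p+1}F\|\le C$ everywhere, and
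\begin{equation}
\|\nabla^jF(\xx)\|\le CK/r^j\quad\text{for }\|\xx\|\le10r,\ 1\le j\le p+1.\label{eq:der}
\end{equation}

\emph{Step 3: moving the minimizer.} Let $\Phi$ be the twist of width $1/10$ from $\uu$ to $\sv_m$, and set
\[
\widetilde F(\xx)=F\left(5r\,\Phi(\xx/(5r))\right).
\]
This function is $\mu$-P{\L} with $\mu=c/K$, and its unique minimizer is $5r\uu$. The inner map has $j$th derivative $O(r^{1-j})$ and is the identity for $\|\xx\|\ge6r$. By~\eqref{eq:der}, $\|\nabla^{p+1}\widetilde F\|\le C$. Within distance $\rho$ of $5r\uu$, we have $\widetilde F=\frac12\|\xx-5r\uu\|^2$.

Let $g_j$ be given by~\eqref{eq:F} with $W(\xi_1,\ldots,\xi_j,0,\ldots,0)$ in place of $W(\xi)$. If $\|\xx\|>2\Rc$, then $\widetilde F=g_j$ near $\xx$, and we let $A_j(\xx)$ contain all seeds. Otherwise, let $A_j(\xx)$ be the event that $|\xi_i|<\rho_i$ for all $i\ge j$. Given $\sv_1,\ldots,\sv_{j-1}$, each later seed vector is uniform on the unit sphere of a space of dimension at least $d-m+1$. By~\eqref{eq:cap}, $A_j(\xx)$ fails with probability at most
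\[
m\left(1-\rho^2/(2\Rc)^2\right)^{(d-m)/2}\le me^{-cd\rho^2/K}.
\]
This is at most $me^{-cd/m}$ for $p=2$, and at most $me^{-cd/K^2}$ for $p=1$.

In the region where $|\xi_i|<\rho_i$ for all $i\ge j$, we have $\partial_iG=(\xi_i-3\rho_i)+3\rho_i=\xi_i$ for every $i>j$. There, $W$ does not depend on $\xi_{j+1},\ldots,\xi_m$. Hence $F=g_j$ near $\xx$ on $A_j(\xx)$.

Suppose in addition that $\xx/(5r)$ is within $1/10$ of a point $\uu\cos\vartheta+\sv_m\sin\vartheta$. Since $|\xi_m|<\rho$, we get $|\sin\vartheta|\le1/5$. Then $\xx/(5r)$ is within $\sqrt2/5+1/10<1/2$ of $\uu$ or $-\uu$. If this is excluded, $\xx$ lies outside the closed tube, and $\widetilde F=F=g_j$ near $\xx$. This is property 2) of a lock with $\delta=1/2$.

If $\xx$ misses at step $1$ and $\|\xx\|\le\Rc$, then
\begin{equation}
\widetilde F(\xx)\ge\tfrac12\|\yy-\av\|^2\ge2\textstyle\sum_{i<m}\rho_i^2\ge cK+\rho^2.\label{eq:gap}
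\end{equation}
For $\|\xx\|\ge\Rc$, the same lower bound follows from $F\ge\frac14\|\xx\|^2$.

\emph{Step 4: normalization.} Set $f(\xx)=(h\lambda^2/\mu)\widetilde F(\xx/\lambda)$ with $\lambda=R/(5r)$, and rescale the decoys and events accordingly. Then $f$ is $h$-P{\L} with minimizer $R\uu$. For $p=1$, we have $\|\nabla^2f\|\le CKh$. The choice $K=\lfloor c\kappa\rfloor$ proves (iii).

For $p=2$, we flatten the minimum before rescaling. Let $\beta=\rho$ and $\ee=\xx-5r\uu$. On $\|\ee\|\le\beta$, replace $\widetilde F$ by the radial function with the same boundary values and with gradient $\sigma\ee$, where
\[
\sigma=1-(1-\mu)\varphi(2\|\ee\|/\beta).
\]
The new function is coercive and has one stationary point, where its Hessian is $\mu\mathbf I$. Its third derivative in the ball is at most $C/\beta$. The factor $\sigma\ge\mu$ is nondecreasing in $\|\ee\|$, so the optimality gap in the ball is at most $\frac12\sigma\|\ee\|^2\le\|\sigma\ee\|^2/(2\mu)$. Outside the ball, the gap decreases, by at most $\beta^2/2$. Thus the function is still $\mu$-P{\L}. Points that miss the lock lie outside the ball and are unaffected.

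After rescaling, $\nabla^2f(R\uu)=h\mathbf I$ and
\[
\|\nabla^3f\|\le\frac{Ch}{\mu\lambda}\le\frac{Chm^{4/3}}R\le L.
\]
The gap in~\eqref{eq:gap} becomes at least $cKh\lambda^2/\mu\asymp hm^{4/3}R^2$. This proves (i).

\emph{Step 5: thin locks.} For (ii), let $\eta=\delta/2$ and $\sv_{m+1}=\uu$. Let $\Phi_i$ be the twist of width $\eta^2$ from $\sv_{i+1}$ to $\sv_i$. Define
\begin{align*}
\widetilde F(\xx)&=\tfrac12\left\|\Phi_1\circ\cdots\circ\Phi_m(\xx)-\sv_1\right\|^2,\\
g_j(\xx)&=\tfrac12\left\|\Phi_1\circ\cdots\circ\Phi_{j-1}(\xx)-\sv_1\right\|^2.
\end{align*}
The twists preserve the norm and are the identity for $\|\xx\|\ge2$. By Lemma~\ref{lem:twist} and the chain rule, $\widetilde F$ is $\mu$-P{\L} with $\mu=\delta^{Cm}$, and $\|\nabla^3\widetilde F\|\le\delta^{-Cm}$. Its unique minimizer is $\uu$, and it equals $\frac12\|\xx-\uu\|^2$ within distance $\eta^2/2$ of $\uu$. Flatten and rescale as in Step 4, with $\ee=\xx-\uu$, $\beta=\eta^2/2$, and $\lambda=R$. This gives a loss in $\FF$ when $R\ge\delta^{-C_2m}\gamma$.

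It remains to check the lock properties before rescaling. Let $A_j(\xx)$ be the event that $\xx$ lies outside the closed tubes of $\Phi_j,\ldots,\Phi_{m-1}$, and that $\sv_m$ is farther than $\eta$ from the span of the $Y$-component of $\xx$. Each of these tubes is covered by $\lceil\pi/\eta\rceil$ balls of radius $\delta$, whose centers are equally spaced on its circle. Given $\sv_1,\ldots,\sv_{j-1}$, each center is a uniform unit vector in a space of dimension at least $d-m+1$, as is $\sv_m$. By~\eqref{eq:cap}, $A_j(\xx)$ fails with probability at most $Cm\delta^{d-m-1}$.

Suppose that $A_j(\xx)$ holds and that $\xx$ is within $\eta^2$ of a point $\uu\cos\vartheta+\sv_m\sin\vartheta$. Then $|\sin\vartheta|<\eta$, so $\xx$ is within $\sqrt2\eta+\eta^2\le\delta$ of $\uu$ or $-\uu$. If this is excluded, then $\Phi_j,\ldots,\Phi_m$ are all the identity near $\xx$, and $\widetilde F=g_j$ there. This proves (ii).\qed

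\end{document}
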